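\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\proj}{\operatorname{proj}}

\title{A Dichotomy for Borel Potentials in Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the sets that admit Kantorovich potentials for an
arbitrary cost with values in $(-\infty,+\infty]$. For Borel costs and
Borel sets in Polish spaces we prove a dichotomy: either there are Borel
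potentials, or one of two explicit systems of inequalities maps
continuously into the problem. The second case can occur for a lower
semicontinuous cost although every plan carried by the set has Borel
potentials.

It follows that if each member of a Borel family of sets has Borel
potentials, then these can be chosen jointly Borel, with no exceptional
parameter. With three marginals this is false. We also show that, for a
Borel cost, a plan avoiding the routes of infinite cost has Borel
potentials if and only if the gains from rerouting it along random
chains are bounded above in probability.
\end{abstract}

\section{Introduction}

We ask when a set of routes in a transport problem is certified by a pair
of Kantorovich potentials. For real-valued costs, the theorem of
Rockafellar, Rochet and R\"uschendorf \cite{Ro66,Ro87,Ru96} says that this
happens exactly when the set is cyclically monotone. The theorem fails
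once routes may be forbidden by giving them infinite cost. Our main
results answer the question for arbitrary costs and, for Borel data,
identify two obstructions that account for every failure of Borel
potentials.

Forbidden routes arise as soon as a problem has a parameter, since a
family of transport problems is a single problem in which changing the
parameter is forbidden. Toneian \cite{To26} showed that transport with
Borel costs represents all parametrized Borel minimization problems, and
he selected optimal plans, where they exist, for almost every parameter.
His representation implies that the exceptional parameters cannot be
avoided (Remark~\ref{rem:plans}). We will see that potentials behave
better than plans.

Let $X,Y$ be sets, let $c:X\times Y\to(-\infty,\infty]$, and let
$\Gamma\subseteq\{c<\infty\}$. \emph{Potentials} for $\Gamma$ are
functions $\varphi:X\to[-\infty,\infty)$ and $\psi:Y\to[-\infty,\infty)$
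such that
\[
 \varphi(x)+\psi(y)\le c(x,y)\quad\text{on }X\times Y,
 \qquad\text{with equality on }\Gamma.
\]
We speak of the \emph{Borel case} if $X,Y$ are Polish and $c,\Gamma$ are
Borel. Sets with Borel potentials are also called strongly $c$-monotone
\cite{ScTe09}.

A \emph{chain} in $\Gamma$ is a sequence of points
$p_i=(x_i,y_i)\in\Gamma$, $0\le i\le n$, where $n\ge1$. Its \emph{gain}
\[
 S(p_0,\dots,p_n):=\sum_{i<n}\bigl(c(x_i,y_i)-c(x_{i+1},y_i)\bigr)
 \in[-\infty,\infty)
\]
is the amount saved by serving each $y_i$, $i<n$, from $x_{i+1}$. Let
$g(p,q)=g_\Gamma(p,q)\in[-\infty,\infty]$ be the supremum of the gains of
all chains in $\Gamma$ from $p$ to $q$. Thus $\Gamma$ is cyclically
monotone if $g(p,p)=0$ for all $p$. It is \emph{path-bounded}
\cite{ArSaWy22} if $g<\infty$ everywhere. We call $A\subseteq\Gamma$
\emph{tame} if
\begin{equation}\label{eq:tame}
 \sup_{p\in A}g(p,q)<\infty\quad\text{and}\quad
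 \sup_{p\in A}g(q,p)<\infty\qquad\text{for every }q\in\Gamma.
\end{equation}
The bounds may depend on $q$.

\begin{theorem}[Existence of potentials]\label{thm:existence}
The set $\Gamma$ has potentials if and only if it is a countable union of
tame sets. In the Borel case, it has Borel potentials if and only if it
is a countable union of Borel tame sets.
\end{theorem}

No compatibility between the pieces is required. This turns the existence
of potentials into a countable colouring problem, and the next theorem
describes how that problem can fail to have a Borel solution.

Let $\N=\{0,1,\dots\}$. We write concatenation of sequences as
juxtaposition, and $z|n$ for the first $n$ entries of $z$. Fix
$s_n\in\N^n$, $n\in\N$, so that every finite sequence is an initial
segment of some $s_n$, and put
\[
 Z:=\{z\in\N^\N: z(0),\dots,z(n-1)<n\text{ for infinitely many }n\}.
\]
This is a dense $G_\delta$ set. It contains the zero sequence
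$\mathbf 0$, and $tz\in Z$ whenever $z\in Z$ and $t$ is finite.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
In the Borel case, exactly one of the following holds.
\begin{enumerate}[(i)]
\item The set $\Gamma$ has Borel potentials.
\item There are continuous maps
$\theta,\theta_0,\theta_1,\ldots:Z\to\Gamma$ satisfying one of the systems
\begin{align}
 g\bigl(\theta(s_nkz),\theta_n(z)\bigr)&>k
   \qquad\text{for all }n,k\in\N,\ z\in Z,\label{eq:out}\\
 g\bigl(\theta_n(z),\theta(s_nkz)\bigr)&>k
   \qquad\text{for all }n,k\in\N,\ z\in Z.\label{eq:in}
\end{align}
\end{enumerate}
\end{theorem}

We call such maps an \emph{obstruction}. They rule out Borel potentials
by a Baire category argument, and measures cannot take over this role.
Proposition~\ref{prop:example} gives a lower semicontinuous cost and a
closed set without Borel potentials, all of whose $\sigma$-compact
subsets have them. It also shows that both systems are needed.

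An obstruction cannot be spread over several members of a family. This
gives the following selection result.

\begin{theorem}[Selection of potentials]\label{thm:selection}
Let $E,X,Y$ be Polish, and let $c:E\times X\times Y\to(-\infty,\infty]$
and $\Gamma\subseteq\{c<\infty\}$ be Borel. The set $E_*$ of all $e$ for
which the section $\Gamma_e$ has Borel potentials for $c_e$ is
coanalytic. For every analytic $E'\subseteq E_*$ there are Borel
functions $\varphi$ on $E\times X$ and $\psi$ on $E\times Y$ such that
$\varphi(e,\cdot),\psi(e,\cdot)$ are potentials for $\Gamma_e$ for every
$e\in E'$.
\end{theorem}

We next consider a single plan. Let $c$ be a Borel cost on Polish spaces,
and let $\pi$ be a Borel probability measure on $X\times Y$ with first
marginal $\mu$ and $\pi(c<\infty)=1$. We say that $\pi$ \emph{has Borel
potentials} if some Borel set of full $\pi$-measure has them. For $t>0$
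put
\[
 \kappa(t):=\sup\mathbb P\bigl(S(P_0,\dots,P_n)>t\bigr),
\]
where the supremum runs over all $n\ge1$ and all random chains in which
each $P_i$ has law $\pi$.

\begin{theorem}[Potentials for plans]\label{thm:plans}
Such a plan $\pi$ has Borel potentials if and only if $\kappa(t)\to0$ as
$t\to\infty$. For $0<r<\infty$, it has Borel potentials with
$\varphi\in L^r(\mu)$ if and only if
$\int_0^\infty t^{r-1}\kappa(t)\,dt<\infty$.
\end{theorem}

If $c\ge0$ and $\int c\,d\pi<\infty$, integrability of $\varphi$ implies
that of $\psi$. In this case $\int_0^\infty\kappa(t)\,dt<\infty$ holds
exactly when $\pi$ is optimal, there is no duality gap, and the dual
problem has an integrable maximizer.

Theorem~\ref{thm:selection} is special to two marginals. For a cost on
$X^3$, potentials are three functions $\varphi_i:X\to[-\infty,\infty)$
with $\sum_i\varphi_i(x_i)\le c(x_1,x_2,x_3)$ everywhere and equality on
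$\Gamma$. Their existence is universal one projective level above the
representation in \cite{To26}.

\begin{theorem}[Universality for three marginals]\label{thm:three}
Let $E$ be Polish and let $E_*\subseteq E$ be the projection of a
coanalytic set. There are a Polish space $X$, a closed set
$\Gamma\subseteq X^3$ and a Borel function
$c:E\times X^3\to\{0,1,\infty\}$, finite on $E\times\Gamma$, such that
$\Gamma$ has Borel potentials for $c_e$ if $e\in E_*$, and no potentials
otherwise. There is also such a family with $E_*=E=\N^\N$ whose
potentials cannot be chosen jointly Borel.
\end{theorem}

Artstein-Avidan, Sadovsky and Wyczesany \cite{ArSaWy22} proved that a
countable set has potentials exactly when it is path-bounded. For
uncountable sets they showed that more is needed and gave a sufficient
condition. Beiglb\"ock, Goldstern, Maresch and Schachermayer
\cite{BeGoMaSc09}, extending \cite{ScTe09}, obtained Borel potentials for
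optimal plans of finite cost when $c\ge0$ is finite almost everywhere for
the product of the marginals. For general Borel $c\ge0$ they showed that
having Borel potentials is equivalent to robust optimality, which asks for
suitable extensions of the cost to larger spaces.
Lemma~\ref{lem:envelope} is a pointwise counterpart of their argument.
Counterexamples based on irrational rotations appear in
\cite{AmPr03,BeLeSc12}. Miller \cite{Mi06} used Glimm--Effros dichotomies
to settle the Borel problem when $\Gamma=\{c<\infty\}$ has countable
sections. There all constraints are equations, and measures do detect the
obstructions.

The diagonal step in Theorem~\ref{thm:existence} adapts a separation
argument from the theory of gaps \cite{To96,AvTo15}.
Proposition~\ref{prop:fusion} is a form of Lecomte's
infinite-dimensional version \cite{Le09} of the dichotomy of Kechris,
Solecki and Todor\v{c}evi\'c \cite{KeSoTo99}. We prove the form we need,
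following Miller \cite{Mi11} and Bernshteyn's presentation of the graph
case through large sets of homomorphisms. Theorem~\ref{thm:plans} is
modelled on the tightness criterion for coboundaries \cite{MoSc80}. The
results that we use without proof are stated in the Appendix.

\section{Existence of Potentials}

Potentials are finite on the projections of $\Gamma$. If we write
$f(p):=\varphi(x)$ for $p=(x,y)\in\Gamma$, the $i$-th term in the gain of
a chain is at most $f(p_i)-f(p_{i+1})$. Hence
\begin{equation}\label{eq:necessary}
 g(p,q)\le f(p)-f(q),\qquad p,q\in\Gamma.
\end{equation}
We first show that it is enough to bound $g$ by a sum.

\begin{lemma}\label{lem:envelope}
Let $h:\Gamma\to[0,\infty)$ satisfy $g(p,q)\le h(p)+h(q)$ for all
$p,q\in\Gamma$. Then $\Gamma$ has potentials with
$|\varphi(x)|\le h(x,y)$ for $(x,y)\in\Gamma$. In the Borel case they can
be chosen Borel if $h$ is Borel.
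\end{lemma}

\begin{proof}
Let $V$ be the disjoint union of $X$ and $Y$. On $V\times\R$ we allow the
following moves:
\begin{align*}
 (v,t)&\to(v,t') &&\text{if }t'\ge t,\\
 (x,t)&\to(y,t-c(x,y)) &&\text{if }(x,y)\in\Gamma,\\
 (y,t)&\to(x,t+c(x,y)) &&\text{if }c(x,y)<\infty.
\end{align*}
Put $A:=\{(x,h(x,y)):(x,y)\in\Gamma\}$. Let $B$ be the set of points from
which finitely many moves lead to a point $(x',t)$ such that
$t<-h(x',y')$ for some $y'$ with $(x',y')\in\Gamma$.

We claim that $A\cap B=\emptyset$. Suppose that a sequence of moves starts
at $(x_0,h(p))$, where $p=(x_0,y)\in\Gamma$, visits
$x_0,y_0,x_1,\dots,y_{n-1},x_n$ for some $n\ge0$, and ends at $(x_n,t)$.
Let $q=(x_n,y')\in\Gamma$. Then
$p,(x_0,y_0),\dots,(x_{n-1},y_{n-1}),q$ is a chain in $\Gamma$ whose first
step gains zero. If $S$ is its gain, then
\[
 t\ge h(p)-S\ge h(p)-g(p,q)\ge-h(q),
\]
which proves the claim.

Next we find a set $C\supseteq A$ that misses $B$ and is closed under
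moves. In general the complement of $B$ will do. In the Borel case, $A$
and $B$ are analytic, and Theorem~\ref{app:analytic}(a) gives a Borel set
$C_0\supseteq A$ missing $B$. If $C_n$ is Borel and misses $B$, the points
reached from $C_n$ in one move form an analytic set that misses $B$. Let
$C_{n+1}$ be a Borel superset of it that misses $B$. Then
$C:=\bigcup_nC_n$ is Borel and has the required properties.

Define $u(v):=\inf\{t:(v,t)\in C\}\in[-\infty,\infty]$. By the first kind
of move, the infimum may be restricted to rational $t$, so $u$ is Borel if
$C$ is. For $(x,y)\in\Gamma$ we have $|u(x)|\le h(x,y)$, since $C$
contains $A$ and misses $B$. The other moves give
\[
 u(y)\le u(x)-c(x,y)\ \text{ on }\Gamma,\qquad
 u(x)\le u(y)+c(x,y)\ \text{ on }\{c<\infty\}.
\]
In particular $u(y)=u(x)-c(x,y)$ is finite on $\Gamma$. Set $\varphi:=u$
on $X$ and $\psi:=-u$ on $Y$ at the points where $u$ is finite, and let
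both functions be $-\infty$ elsewhere.
\end{proof}

In the Borel case, the set $\{(p,q,t):g(p,q)>t\}$ is a countable union of
projections of Borel sets, and so it is analytic. We use this repeatedly.

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
If $\Gamma$ has potentials, the sets $\{|f|\le n\}$ cover $\Gamma$ and are
tame by \eqref{eq:necessary}. They are Borel if $\varphi$ is.

Conversely, let $\Gamma=\bigcup_nA_n$ with $A_n$ tame. Finite unions of
tame sets are tame, so we may assume that the $A_n$ increase. Let $n(q)$
be the least $n$ with $q\in A_n$, and put
\[
 h(q):=\sup_{p\in A_{n(q)}}\max\{0,g(p,q),g(q,p)\}<\infty.
\]
If $n(p)\le n(q)$, then $g(p,q)\le h(q)$. Otherwise $g(p,q)\le h(p)$. Thus
Lemma~\ref{lem:envelope} applies. In the Borel case with Borel $A_n$, the
sets $\{h>k\}$ are analytic. By Lemma~\ref{app:majorant} we may then
replace $h$ by a finite Borel majorant, which gives Borel potentials.
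\end{proof}

We call a set \emph{out-tame} if it satisfies the first condition in
\eqref{eq:tame} for every $q$, and \emph{in-tame} if it satisfies the
second.

\begin{lemma}\label{lem:reflection}
In the Borel case, every analytic out-tame set is contained in a Borel
out-tame set. The same holds for in-tame sets and for tame sets.
\end{lemma}

\begin{proof}
Let $A$ be analytic and out-tame. By Lemma~\ref{app:majorant} there is a
Borel function $\beta:\Gamma\to\N$ with $\sup_{p\in A}g(p,q)\le\beta(q)$
for all $q$. The set
\[
 \{p\in\Gamma:g(p,q)>\beta(q)\text{ for some }q\in\Gamma\}
\]
is analytic and misses $A$. A Borel subset of $\Gamma$ that contains $A$
and misses this set is out-tame, and one exists by
Theorem~\ref{app:analytic}(a). The in-tame case is symmetric. For a tame
set, intersect the two Borel supersets.
\end{proof}

Several known sufficient conditions are instances of the following one.

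\begin{corollary}\label{cor:anchored}
Let $\Gamma$ be path-bounded. Suppose that there is a countable set
$D\subseteq\Gamma$ such that for each $p\in\Gamma$ there are $a,b\in D$
with $g(a,p)>-\infty$ and $g(p,b)>-\infty$. Then $\Gamma$ has potentials,
and in the Borel case it has Borel potentials.
\end{corollary}

\begin{proof}
For $a,b\in D$ and $k\in\N$, let
$A_{a,b,k}:=\{p:g(a,p)>-k,\ g(p,b)>-k\}$. These sets cover $\Gamma$. For
$p\in A_{a,b,k}$, concatenation of chains gives $g(p,q)\le g(a,q)+k$ and
$g(q,p)\le g(q,b)+k$, so the sets are tame. In the Borel case they are
analytic. Apply Lemma~\ref{lem:reflection} and
Theorem~\ref{thm:existence}.
\end{proof}

The corollary covers countable path-bounded sets. It covers cyclically
monotone sets for real-valued costs, where $g(p,q)\le-S(q,p)<\infty$. It
also covers path-bounded sets in Polish spaces when $\{c<\infty\}$ is
open: cover $\Gamma$ by countably many rectangles inside $\{c<\infty\}$
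and choose a point of $\Gamma$ in each.

Our examples use the following construction. Let $\to$ be a closed
irreflexive relation on a Polish space $V$. Take $X=Y=V$, let $\Gamma$ be
the diagonal, identified with $V$, and set
\begin{equation}\label{eq:graphcost}
 c(w,v):=\begin{cases}0,&v\to w,\\ 1,&v=w,\\ \infty,&\text{otherwise.}\end{cases}
\end{equation}
This cost is lower semicontinuous, and $g(v,w)$ is the supremum of the
lengths of the directed paths from $v$ to $w$, length zero included.

\begin{example}
Let $V=\N^\N\sqcup\N^2$, with arrows $z\to(n,z(n))$ and
$(n,k+1)\to(n,k)$. Two points are joined by at most one directed path, so
$\Gamma$ is path-bounded. Since $g(z,(n,0))=z(n)+1$, a tame subset of
$\N^\N$ is bounded in each coordinate. Countably many such sets do not
cover $\N^\N$. Hence $\Gamma$ has no potentials.
\end{example}

\section{The Dichotomy}

Throughout this section we are in the Borel case. We call an obstruction
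an \emph{out-obstruction} if it satisfies \eqref{eq:out}, and an
\emph{in-obstruction} if it satisfies \eqref{eq:in}. The next two results
are stated for the first kind. They hold for the second kind and in-tame
sets by the same proofs, with the arguments of $g$ exchanged.

A \emph{weak out-obstruction} consists of Borel maps
$\theta,\theta_n:\N^\N\to X\times Y$ with the following property. For
comeager many $z$ and all $n,k$, the points $\theta(s_nkz)$ and
$\theta_n(z)$ lie in $\Gamma$ and satisfy the inequality in
\eqref{eq:out}. An out-obstruction becomes a weak one when its maps are
extended by a constant outside $Z$.

\begin{lemma}\label{lem:category}
Let $(\theta,\theta_n)$ be a weak out-obstruction. Then $\Gamma$ is not a
countable union of out-tame sets whose preimages under $\theta$ have the
Baire property.
\end{lemma}

\begin{proof}
Write $[t]$ for the set of infinite sequences extending $t$. The map
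$z\mapsto tz$ is a homeomorphism from $\N^\N$ onto $[t]$. Since $s_0$ is
empty, $\theta^{-1}(\Gamma)$ is comeager in each $[k]$, and hence
comeager. If the assertion fails, there is therefore an out-tame set $A$
such that $\theta^{-1}(A)$ is comeager in some cylinder, and so in some
$[s_n]$. For comeager many $z$ we then have
\[
 \theta(s_nkz)\in A\quad\text{and}\quad
 g\bigl(\theta(s_nkz),\theta_n(z)\bigr)>k\qquad\text{for all }k.
\]
The point $q=\theta_n(z)$ shows that $A$ is not out-tame.
\end{proof}

\begin{prop}\label{prop:fusion}
If $\Gamma$ is not a countable union of Borel out-tame sets, then there is
an out-obstruction.
\end{prop}

\begin{proof}
We equip $\Gamma$ with a finer Polish topology that has the same Borel
sets. It suffices to find maps that are continuous for this topology. Let
$\I$ be the family of countable unions of Borel out-tame sets.

The set of all $(q,p_0,p_1,\dots)\in\Gamma\times\Gamma^\N$ with
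$g(p_k,q)>k$ for every $k$ is analytic. It is nonempty because $\Gamma$ is
not out-tame. Write it as the image of a Polish space $W$ under a
continuous map $(\hat q,\hat p_0,\hat p_1,\dots)$.
Lemma~\ref{lem:reflection} gives the following fact.
\begin{itemize}
\item[$(*)$] If $A\subseteq\Gamma$ is analytic and is contained in no
member of $\I$, then there is $w\in W$ with $\hat p_k(w)\in A$ for all
$k$.
\end{itemize}

\emph{Step 1: configurations.} A configuration of level $n$ is a tuple
$\xi=(u,v_0,\dots,v_{n-1})$ of maps $u:\N^n\to\Gamma$ and
$v_m:\N^{n-m-1}\to W$ such that
\begin{equation}\label{eq:config}
 \hat p_k(v_m(t))=u(s_mkt)\qquad\text{for }m<n,\ k\in\N,\ t\in\N^{n-m-1}.
\end{equation}
These form a closed subset $K_n$ of a countable product of Polish spaces.
For $\xi\in K_{n+1}$ and $i\in\N$, the maps $t\mapsto u(ti)$ and
$t\mapsto v_m(ti)$, $m<n$, form a configuration $\xi^i\in K_n$. For a
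Borel set $O\subseteq K_n$ define the Borel set
\[
 O^+:=\{\xi\in K_{n+1}:\xi^i\in O\text{ for all }i\}.
\]
We say that $\xi$ \emph{avoids} $N\subseteq\Gamma$ if $u$ takes no value
in $N$. A Borel set $O\subseteq K_n$ is \emph{large} if every $N\in\I$ is
avoided by some element of $O$. Large sets are nonempty, and $K_0$ is
large by assumption. Since $\I$ is closed under countable unions, every
countable Borel partition of a large set has a large member.

\emph{Step 2: if $O\subseteq K_n$ is large, so is $O^+$.} Fix $N\in\I$,
and let $O_N$ be the Borel set of elements of $O$ that avoid $N$. The set
$A:=\{u(s_n):\xi\in O_N\}$ is analytic. It is contained in no $N'\in\I$,
because some element of $O$ avoids $N\cup N'$. By $(*)$ there are $w\in W$
and $\xi_i\in O_N$, $i\in\N$, such that the first component of $\xi_i$
takes the value $\hat p_i(w)$ at $s_n$. Define a tuple $\xi$ of level
$n+1$ by $\xi^i:=\xi_i$ and $v_n(\emptyset):=w$. For $m<n$, equation
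\eqref{eq:config} is inherited from the $\xi_i$. For $m=n$ it reads
$\hat p_k(w)=u(s_nk)$, which holds by construction. Thus $\xi\in O^+$, and
$\xi$ avoids $N$.

\emph{Step 3: passage to the limit.} Fix complete metrics on $\Gamma$ and
$W$. At level $n$, only finitely many coordinates $u(t)$ and $v_m(t)$ have
all entries of $t$ smaller than $n$. By Steps 1 and 2 we can choose large
sets $O_0=K_0$ and $O_{n+1}\subseteq O_n^+$ such that, for $n\ge1$, the
values of each of these coordinates on $O_n$ form a set of diameter at
most $1/n$. For $z\in Z$ and $m,l\in\N$ put
\[
 U_l(z):=\{u(z|l):\xi\in O_l\},\qquad
 W_{m,l}(z):=\{v_m(z|l):\xi\in O_{m+1+l}\}.
\]
These sets are nonempty. They decrease in $l$, as one sees by passing from
$\xi$ to $\xi^{z(l)}$. Their diameters tend to zero because $z\in Z$.
Hence their closures shrink to points $\theta(z)\in\Gamma$ and
$\omega_m(z)\in W$. The maps $\theta$ and $\omega_m$ are continuous, since
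the $l$-th sets depend only on $z|l$.

Fix $m,k\in\N$ and $z\in Z$. By \eqref{eq:config}, the map $\hat p_k$
sends $W_{m,l}(z)$ into $U_{m+1+l}(s_mkz)$. Letting $l\to\infty$ gives
$\hat p_k(\omega_m(z))=\theta(s_mkz)$. Therefore $\theta$ and
$\theta_m:=\hat q\circ\omega_m$ satisfy \eqref{eq:out}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If (i) holds, then $\Gamma$ is a countable union of Borel tame sets, and
Lemma~\ref{lem:category} excludes even weak obstructions of either kind.
If (ii) fails, Proposition~\ref{prop:fusion} gives a countable cover of
$\Gamma$ by Borel out-tame sets and another by Borel in-tame sets. The
pairwise intersections are tame and cover $\Gamma$, so (i) follows from
Theorem~\ref{thm:existence}.
\end{proof}

\begin{corollary}\label{cor:automatic}
If $\Gamma$ has potentials such that $\varphi$ is measurable for the
$\sigma$-algebra generated by the analytic sets, then $\Gamma$ has Borel
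potentials.
\end{corollary}

\begin{proof}
By Theorem~\ref{app:analytic}(c), the preimages of the tame sets
$\{|f|\le n\}$ under any Borel map on $\N^\N$ have the Baire property.
Lemma~\ref{lem:category} therefore excludes obstructions.
\end{proof}

We now realize the system \eqref{eq:out} as a transport problem.

\begin{prop}\label{prop:example}
There are a lower semicontinuous cost with values in $\{0,1,\infty\}$ on
Polish spaces and a closed set $\Gamma$ with the following properties.
\begin{enumerate}[(a)]
\item There is an out-obstruction but no in-obstruction. In particular,
$\Gamma$ has no Borel potentials.
\item The set $\Gamma$ has potentials.
\item Every $\sigma$-compact subset of $\Gamma$ has Borel potentials.
Hence so does every plan concentrated on $\Gamma$.
\end{enumerate}
\end{prop}

\begin{proof}
Use the cost \eqref{eq:graphcost} on $V=\N^\N\sqcup(\N^2\times\N^\N)$,
with arrows
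\[
 s_nkz\to(n,k,z),\qquad (n,k+1,z)\to(n,k,z).
\]
In both families the starting point is a continuous function of the end
point, so the relation is closed. For $j\le k$ we have
\[
 g\bigl(s_nkz,(n,j,z)\bigr)=k-j+1,\qquad
 g\bigl((n,k,z),(n,j,z)\bigr)=k-j.
\]
Moreover $g(v,v)=0$, and all other values of $g$ are $-\infty$.

Each set $V_{n,k}:=\{(n,k)\}\times\N^\N$ is tame. Indeed, paths starting
in it have length at most $k$, and at most one of its points can be
reached from any given point. The set $\N^\N$ is in-tame, because no arrow
ends in it. Its compact subsets are also out-tame, since
$g(p,(n,j,z))\le p(n)+1$ for $p\in\N^\N$.

The maps $\theta(z)=z$ and $\theta_n(z)=(n,0,z)$ form an out-obstruction.
There is no in-obstruction by Lemma~\ref{lem:category}, as $\N^\N$ and the
$V_{n,k}$ are in-tame and cover $V$. This proves (a).

The equivalence relation generated by the arrows has countable classes.
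A set meeting each class at most once is tame. By the axiom of choice,
countably many such sets cover $V$, which gives (b).

Finally, every compact subset of $V$ is tame, and passing to a subset of
$\Gamma$ can only decrease $g$. Thus (c) follows from
Theorem~\ref{thm:existence} and the tightness of Borel probability
measures.
\end{proof}

Reversing the arrows exchanges the two kinds of obstruction, so neither
system can be dropped from Theorem~\ref{thm:dichotomy}.

\begin{remark}
Under the continuum hypothesis, this example has universally measurable
potentials, so Corollary~\ref{cor:automatic} does not extend to them.
List the compact subsets of $V$ as $L_\alpha$, $\alpha<\omega_1$, and let
$V_\alpha$ be the union of the classes meeting $L_\alpha$. The arrows are
given by countably many homeomorphisms between clopen sets, so $V_\alpha$
is $\sigma$-compact and has Borel potentials. Use these on
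$V_\alpha\setminus\bigcup_{\beta<\alpha}V_\beta$. The cost is infinite
between different classes, so the resulting functions are potentials for
$\Gamma$. They are Borel on every $\sigma$-compact set, and hence
universally measurable.
\end{remark}

\section{Borel Selection of Potentials}

Both parts of the selection theorem follow by looking for obstructions
instead of potentials.

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
We first show that $E\setminus E_*$ is analytic. The functions
$a:\N^{<\N}\to X\times Y$ form a Polish space. Put
$\theta^a(z):=\lim_la(z|l)$ if this limit exists, and
$\theta^a(z):=a(\emptyset)$ otherwise. The map $(a,z)\mapsto\theta^a(z)$
is Borel. A continuous map $\theta:Z\to X\times Y$ agrees on $Z$ with
$\theta^a$ for $a(t):=\theta(t\mathbf 0)$.

By Theorem~\ref{thm:dichotomy} and its proof, $e\notin E_*$ if and only if
there are $a,a_0,a_1,\dots$ such that $(\theta^a,\theta^{a_n})$ is a weak
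obstruction of one of the two kinds for $\Gamma_e$. The relation
\[
 p,q\in\Gamma_e\quad\text{and}\quad g_{\Gamma_e}(p,q)>k
\]
is analytic in $(e,p,q)$. Hence, for each kind, the countably many
conditions imposed at a point $z$ define an analytic set of tuples
$(e,a,(a_n)_n,z)$. By Theorem~\ref{app:analytic}(d), requiring them for
comeager many $z$ gives an analytic set of tuples $(e,a,(a_n)_n)$.
Projecting to $E$ proves the claim.

Now let $E'\subseteq E_*$ be analytic. By separation we may assume that
$E'$ is Borel. On $(E\times X)\times(E\times Y)$ consider the Borel cost
and the Borel set
\begin{gather*}
 \tilde c\bigl((e,x),(e',y)\bigr):=
 \begin{cases}c_e(x,y),&e=e',\\ \infty,&e\ne e',\end{cases}\\
 \tilde\Gamma:=\bigl\{((e,x),(e,y)):e\in E',\ (x,y)\in\Gamma_e\bigr\}.
\end{gather*}
It suffices to show that $\tilde\Gamma$ has Borel potentials. Suppose
instead that it has an obstruction $(\theta,\theta_n)$. Let $\eta(z)\in E'$
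be the parameter of the point $\theta(z)$. A chain in $\tilde\Gamma$ has
gain $-\infty$ unless all its points have the same parameter. Therefore
$\eta(s_nkz)$ is the parameter of $\theta_n(z)$, and does not depend on
$k$.

We claim that $\eta(tz)=\eta(t'z)$ for all $t,t'\in\N^n$ and $z\in Z$.
This is trivial for $n=0$. If it holds for $n$, then for all $k,k'\in\N$,
\[
 \eta(tkz)=\eta(s_nkz)=\eta(s_nk'z)=\eta(t'k'z),
\]
which proves it for $n+1$. In particular,
$\eta((z|n)\mathbf 0)=\eta((z'|n)\mathbf 0)$ for all $z,z'\in Z$. Since
$\eta$ is continuous, it is constant, with some value $e\in E'$. Then
$(\theta,\theta_n)$ is an obstruction for $\Gamma_e$, which contradicts
$e\in E_*$.
\end{proof}

\begin{remark}\label{rem:plans}
Optimal plans for Borel costs admit no such selection. Let
$B\subseteq\N^\N\times2^\N$ be as in Theorem~\ref{app:uniformization}(c).
The construction in \cite[Theorem~2.1]{To26} gives a probability measure
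$\mu$ on $2^\N$ and a Borel map $D:2^\N\times2^\N\to2^\N$ such that every
Dirac measure is the image under $D$ of a coupling of $\mu$ with itself.
For the cost $1-\mathbf 1_B(e,D(x,y))$, optimal plans therefore exist for
every $e$, and they satisfy $D_\#\pi(B_e)=1$. A Borel choice of them would
contradict Theorem~\ref{app:uniformization}(b).
\end{remark}

\section{Potentials for Transport Plans}

We use the notation of Theorem~\ref{thm:plans} and put
$\Gamma_0:=\{c<\infty\}$. The following lemma converts a bound on random
chains into a bound on all chains.

\begin{lemma}\label{lem:cover}
For every $t>0$ there are Borel sets $B_t,N_t\subseteq\Gamma_0$ with
$\pi(B_t)\le2\kappa(t)$ and $\pi(N_t)=0$ such that every chain in
$\Gamma_0\setminus N_t$ with both ends outside $B_t$ has gain at most $t$.
\end{lemma}

\begin{proof}
Let $C\subseteq\bigsqcup_{n\ge1}\Gamma_0^{n+1}$ be the Borel set of chains
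with gain greater than $t$. For a finite measure $Q$ on $C$, let $Q^-$ and
$Q^+$ be its images under the first and the last point. Call $Q$
\emph{admissible} if $Q^\pm\le\pi$ and all marginals of its restriction to
each $\Gamma_0^{n+1}$ are absolutely continuous with respect to $\pi$.

\emph{Step 1: every admissible $Q$ satisfies $Q(C)\le\kappa(t)$.} We lose
arbitrarily little mass by restricting $Q$ to chains of bounded length
along which the marginal densities are bounded by a constant. Repeating
a point of a chain changes neither its gain nor its ends. We may therefore
assume that $Q$ lives on one space $\Gamma_0^{n+1}$ and that all its
marginals are at most $L\pi$, for some $L\ge1$.

We remove the factor $L$ by a random delay. Let $M\ge1$, take $J$ uniform
on $\{0,\dots,M-1\}$ and independent of the chain, and put
\[
 p'_i:=p_{\min\{\max\{i-J,0\},n\}},\qquad 0\le i\le n+M.
\]
The new chain has the same gain. For fixed $i$, the index on the right is
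$0$ or $n$ for all but at most $n$ values of $J$. Since $Q^\pm\le\pi$, the
distribution of $p_i'$ is at most $(1+nL/M)\pi$. Dividing by this factor
gives a measure $Q'$ on chains whose marginals $Q'_i$ are all at most
$\pi$. Adding a suitable multiple of $\bigotimes_i(\pi-Q'_i)$ turns it
into a probability measure with all marginals equal to $\pi$. Thus
$Q(C)\le(1+nL/M)\kappa(t)$, and we let $M\to\infty$.

\emph{Step 2: a maximal admissible measure.} Start with $Q_0=0$. Choose an
admissible $Q_{j+1}\ge Q_j$ whose mass is within $2^{-j}$ of the supremum
over all such choices. The limit $Q$ is admissible, and no other
admissible measure dominates it. Let $\rho^\pm:\Gamma_0\to[0,1]$ be Borel
densities of $Q^\pm$ with respect to $\pi$, and set
\[
 B_t:=\{\rho^-=1\}\cup\{\rho^+=1\}.
\]
By Step 1, $\pi(B_t)\le2Q(C)\le2\kappa(t)$.

Let $C_n$ consist of the chains in $C\cap\Gamma_0^{n+1}$ with both ends
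outside $B_t$. Suppose that $R(C_n)>0$ for a coupling $R$ of $n+1$ copies
of $\pi$. For some $\varepsilon>0$, the restriction $R'$ of $R$ to
\[
 C_n\cap\{\rho^-(p_0)\le1-\varepsilon,\ \rho^+(p_n)\le1-\varepsilon\}
\]
is nonzero. Then $Q+\varepsilon R'$ is admissible, contrary to
maximality. By Theorem~\ref{app:kellerer}, there is therefore a Borel
$\pi$-null set that contains a point of every chain in $C_n$. Let $N_t$ be
the union of these sets over $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plans}]
Suppose that $\pi$ has Borel potentials. By \eqref{eq:necessary}, every
random chain in the definition of $\kappa$ satisfies
$S\le f(P_0)-f(P_n)$ almost surely. Hence
\[
 \kappa(t)\le2\mu(|\varphi|>t/2).
\]
As $\varphi$ is finite $\mu$-almost everywhere, both conditions are
necessary.

Conversely, let $\kappa(t)\to0$. Choose $0<t_j\uparrow\infty$ with
$\sum_j\kappa(t_j)<\infty$. Let $\Gamma$ be the set of points of
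$\Gamma_0$ that lie in no $N_{t_j}$ and in only finitely many $B_{t_j}$.
By the Borel--Cantelli lemma, $\pi(\Gamma)=1$. For $p\in\Gamma$ put
\[
 h(p):=\min\{t_j:p\notin B_{t_i}\text{ for all }i\ge j\}.
\]
If $p,q\in\Gamma$ and $t=\max\{h(p),h(q)\}$, then both points lie outside
$B_t$, so $g_\Gamma(p,q)\le t\le h(p)+h(q)$. Lemma~\ref{lem:envelope}
gives Borel potentials for $\Gamma$ with $|\varphi(x)|\le h(x,y)$ on
$\Gamma$.

Finally, let $\int_0^\infty t^{r-1}\kappa(t)\,dt<\infty$. Since $\kappa$ is
nonincreasing, $\sum_j2^{jr}\kappa(2^j)<\infty$, and we may take
$t_j=2^j$. If $h(p)=2^{j+1}$, then $p\in B_{2^j}$. Therefore
\[
 \int|\varphi|^r\,d\mu\le\int h^r\,d\pi
 \le1+2\sum_{j\ge0}2^{(j+1)r}\kappa(2^j)<\infty.\qedhere
\]
\end{proof}

\section{Universality for Three Marginals}

Three potentials can express addition. We use this to make them describe
a measure that vanishes on a given analytic set.

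\begin{proof}[Proof of Theorem~\ref{thm:three}]
Write $E_*$ as the projection of a coanalytic set
$B\subseteq E\times2^\N$. Choose a closed set
$F\subseteq E\times2^\N\times\N^\N$ with
$\proj F_e=2^\N\setminus B_e$ for all $e$, where $\proj$ denotes the
projection to $2^\N$. Let $\mathcal K$ be the Polish space of compact
subsets of $2^\N\times\N^\N$. For $L\in\mathcal K$, let $U_n(L)$ be the
union of the cylinders of length $n$ that meet $\proj L$. The map
$L\mapsto U_n(L)$ is locally constant, and the relation $L\subseteq F_e$
is closed in $(e,L)$.

\emph{Step 1: a linear system.} Take real unknowns $r_U$ for clopen
$U\subseteq2^\N$, and $t_{L,n}$ for $(L,n)\in\mathcal K\times\N$. For
$e\in E$ impose
\begin{equation}\label{eq:system}
\begin{gathered}
 r_{2^\N}\ge1,\qquad r_U\ge0,\qquad
 r_U+r_{U'}=r_{U\cup U'}\ \text{ if }U\cap U'=\emptyset,\\
 2t_{L,n+1}\le t_{L,n},\qquad
 r_{U_n(L)}\le t_{L,n}\ \text{ if }L\subseteq F_e.
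\end{gathered}
\end{equation}
Given a solution, $U\mapsto r_U$ extends to a nonzero finite Borel measure
$\rho$ on $2^\N$. For compact $L\subseteq F_e$ we have
$\rho(\proj L)\le2^{-n}t_{L,0}$ for all $n$, so $\rho(\proj L)=0$. It
follows that $\rho(\proj F_e)=0$. Indeed, otherwise
Theorem~\ref{app:uniformization}(a) and Lusin's theorem would give a
continuous function on a compact set of positive measure whose graph $L$
lies in $F_e$. Thus $\rho$ is concentrated on $B_e$, and $e\in E_*$.

Conversely, let $\alpha\in B_e$. Let $m(L)$ be the least $m$ with
$\alpha\notin U_m(L)$, and put $m(L)=0$ if there is none. Such an $m$
exists whenever $L\subseteq F_e$. Hence $r_U:=\mathbf 1_U(\alpha)$ and
$t_{L,n}:=2^{m(L)-n}$ define a Borel solution of \eqref{eq:system}.

\emph{Step 2: the transport problem.} Let $I$ be the Polish space indexing
the unknowns. Put $X:=\{0\}\sqcup I\sqcup(-I)$, where $-I$ is a second
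copy of $I$, and let $a\mapsto-a$ exchange the copies and fix $0$. An
assignment of the unknowns is the same as an odd function $\xi:X\to\R$.
The first constraint in \eqref{eq:system} has the form
\[
 \xi(a_1)+\xi(a_2)+\xi(a_3)\le-1
\]
for a triple $\tau$ with $a_1\ne0$ and $a_2=a_3=0$. After splitting each
equation into two inequalities, all other constraints have this form with
right-hand side $0$. Let $T_e\subseteq X^3$ be the set of their triples.

Let $\Gamma$ consist of all permutations of the triples $(a,-a,0)$,
$a\in X$. It is closed and does not contain $\tau$. Set $c_e(\tau):=0$,
set $c_e:=1$ on $(\Gamma\cup T_e)\setminus\{\tau\}$, and set $c_e:=\infty$
elsewhere. Then $c$ is Borel.

If $\xi$ solves \eqref{eq:system}, the functions $\varphi_i:=\xi+\frac13$
are potentials. Conversely, potentials are finite everywhere, since each
projection of $\Gamma$ is $X$. They satisfy $\sum_i\varphi_i(0)=1$. Put
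$\xi_i:=\varphi_i-\varphi_i(0)$. Equality on $\Gamma$ gives
$\xi_i(a)=-\xi_j(-a)$ for all $i\ne j$. So the three functions $\xi_i$
coincide and are odd, and the inequalities at $\tau$ and on $T_e$ say that
they solve \eqref{eq:system}. Together with Step 1, this proves the first
assertion.

For the second assertion take $B$ from
Theorem~\ref{app:uniformization}(c), so that $E_*=E=\N^\N$. Jointly Borel
potentials would give a Borel family of nonzero finite measures $\rho_e$
concentrated on $B_e$. After normalization, this contradicts
Theorem~\ref{app:uniformization}(b).
\end{proof}

\section{Appendix}

All spaces below are Polish. A Borel subset of such a space carries a
finer Polish topology with the same Borel sets
\cite[Theorem~13.1]{Ke95}, so the statements also apply to Borel subsets.

\subsection{Separation and category}

Analytic sets are stable under countable unions and intersections, and
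under Borel images and preimages. The next facts are
\cite[Theorems~14.7, 28.5, 21.6, 21.10 and~29.22]{Ke95}.

\begin{theorem}\label{app:analytic}
\begin{enumerate}[(a)]
\item If $A,B$ are disjoint analytic sets, then some Borel set contains
$A$ and misses $B$.
\item Analytic sets $A_k$, $k\in\N$, with empty intersection have Borel
supersets with empty intersection.
\item Analytic sets have the Baire property and are universally
measurable.
\item If $A\subseteq E\times\N^\N$ is analytic, then so is
$\{e:A_e\text{ is comeager}\}$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{app:majorant}
Let $b:V\to[-\infty,\infty)$ be such that $\{b>k\}$ is analytic for every
$k\in\N$. Then $b\le\beta$ for some Borel function $\beta:V\to\N$.
\end{lemma}

\begin{proof}
By Theorem~\ref{app:analytic}(b) there are Borel sets
$D_k\supseteq\{b>k\}$ with empty intersection. Take
$\beta(v):=\min\{k:v\notin D_k\}$.
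\end{proof}

\subsection{Uniformization and null sets}

For the following results see \cite[Section~18]{Ke95}. Part (a) is the
Jankov--von Neumann theorem.

\begin{theorem}\label{app:uniformization}
\begin{enumerate}[(a)]
\item An analytic set $A\subseteq E\times V$ contains the graph of a
universally measurable function defined on its projection to $E$.
\item Let $B\subseteq E\times V$ be Borel and let $e\mapsto\rho_e$ be a
Borel family of probability measures with $\rho_e(B_e)>0$ for all $e$.
Then $B$ contains the graph of a Borel function on $E$.
\item There is a Borel set $B\subseteq\N^\N\times2^\N$ with all sections
$B_e$ nonempty that contains the graph of no Borel function on $\N^\N$.
\end{enumerate}
\end{theorem}

The last result follows from Kellerer's duality theorem \cite{Ke84}; see
\cite[Proposition~2.1]{BeGoMaSc09}.

\begin{theorem}\label{app:kellerer}
Let $\pi$ be a Borel probability measure on $V$. Let $C\subseteq V^{n+1}$
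be a Borel set that is null for every probability measure whose marginals
all equal $\pi$. Then there is a Borel set $N$ with $\pi(N)=0$ such that
every point of $C$ has a coordinate in $N$.
\end{theorem}

\end{document}
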